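# SHARP RATES AND A GLOBAL ASYMMETRY THRESHOLD FOR GENERALIZED STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hammond and Magnanti showed that generalized steepest descent solves an affine system with a positive definite matrix $M$ if $M^2$ is positive definite, and they gave a local version of this result for nonlinear systems. We study the method for continuously differentiable maps whose Jacobians have a symmetric part with eigenvalues in $[a,L]$, $a>0$, and a skew-symmetric part of norm at most $b$.

Over the affine maps in this class, the worst-case asymptotic convergence factor is exactly

$$\max\left\{\frac ba,\ \frac{\sqrt{(L-a)^2+4b^2}}{L+a}\right\}.$$

This extends Kantorovich's factor to asymmetric systems. We also give a two-step contraction estimate that covers every matrix admitted by Hammond and Magnanti.

For nonlinear maps, with the dimension unrestricted, the critical value of $b/a$ for convergence from every starting point is $\pi/(\ln\kappa-\ln\ln\kappa+O(1))$ as $\kappa=L/a\to\infty$. In particular, the method can cycle even when the Jacobian and its square are positive definite everywhere.

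KEYWORDS: asymmetric systems, monotone maps, steepest descent, worst-case rate, global convergence.

## 1. INTRODUCTION

When a system of equations $f(x)=0$ expresses the optimality conditions of a convex program, the behavior of steepest descent is known precisely. For a quadratic objective whose Hessian has eigenvalues in $[a,L]$, the worst-case factor is $(L-a)/(L+a)$ (Kantorovich [1948]). De Klerk, Glineur and Taylor [2017] showed that the corresponding bound on objective values holds globally for smooth, strongly convex functions.

Many equilibrium models have asymmetric Jacobians, and hence no objective function. Hammond and Magnanti [1985] adapted steepest descent to these models by replacing the line search with a one-dimensional variational inequality. Their main theorem concerns an affine map with a positive definite matrix $M$. It states that the iterates are guaranteed to contract, in the norm defined by the symmetric part of $M$, exactly when $M^2$ is positive definite. They observed that their bound on the contraction constant can be loose, and that the derivation of Kantorovich's factor does not carry over. For nonlinear maps they proved local convergence only.

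Related results concern other steplengths or other questions:

- Eisenstat, Elman and Schultz [1983] analyze residual-minimizing steps. He [2025] finds the worst-case factor of such steps for symmetric and shifted skew-symmetric matrices.
- Xie, Chen and Qiu [2026] bound the error of fixed-step iterations by means of the numerical range.
- On affine problems, generalized steepest descent is the full orthogonalization method restarted after every step. Schweitzer [2016] shows that for general matrices the initial residual norms of the restarted method can be arbitrary.
- Hough [2026] settles the conjecture on fictitious play stated by Hammond and Magnanti, and Harks [2026] gives rates. That algorithm uses predetermined steplengths.

We know of no earlier answer to the following two questions. What replaces Kantorovich's factor when the matrix is asymmetric? How much asymmetry can the method tolerate on a nonlinear problem if it may start anywhere?

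Section 2 states the algorithm. Section 3 answers the first question exactly, in terms of bounds on the symmetric and skew-symmetric parts (Theorem 1). It also gives a rate in terms of a relative measure of asymmetry (Theorem 2). Section 4 answers the second question asymptotically, for large condition numbers and unrestricted dimension, by a global convergence theorem (Theorem 3) and a matching family of cycles (Theorem 4).

We end this section with notation. The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces, and $\mathrm i=\sqrt{-1}$. A real matrix $M$ is *positive definite* if $x^TMx>0$ for all real $x\ne0$. We write

$$S=\tfrac12(M+M^T),\qquad K=\tfrac12(M-M^T),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

For $0<a\le L$ and $b\ge0$, the class $\mathcal F(a,L,b)$ consists of the continuously differentiable maps $f:R^n\to R^n$, for all $n$, such that every Jacobian $M=\nabla f(x)$ satisfies

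$$a\le\lambda_{\min}(S),\qquad \lambda_{\max}(S)\le L,\qquad \|K\|\le b.$$

Such a map is uniformly monotone, and so has a unique zero $x^*$ (see Ortega and Rheinboldt [1970]).

## 2. BACKGROUND AND MOTIVATION

For $f\in\mathcal F(a,L,b)$, the algorithm of Hammond and Magnanti takes the following form.

**Generalized Steepest Descent Algorithm**

*Step 0:* Choose a starting point $x_0$, and let $k=0$.

*Step 1: Direction.* Evaluate $g_k=f(x_k)$, and stop if it vanishes.

*Step 2: Steplength.* Find $\theta_k>0$ with $g_k^Tf(x_k-\theta_kg_k)=0$. Let $x_{k+1}=x_k-\theta_kg_k$, increase $k$, and return to Step 1. □

The function $\theta\mapsto g_k^Tf(x_k-\theta g_k)$ starts at $\|g_k\|^2$, and its slope lies between $-L\|g_k\|^2$ and $-a\|g_k\|^2$. Thus $\theta_k$ exists and is unique. Writing $m_k=1/\theta_k$, we have

$$g_{k+1}^Tg_k=0,\qquad a\le m_k\le L. \tag{1}$$

We put $e_k=x_k-x^*$. If the algorithm stops, we continue the sequence with $x_k=x^*$ and $m_k=a$.

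For $f(x)=M(x-x^*)$, Hammond and Magnanti show that the best one-step constant $r_1$ in the norm $(x^TSx)^{1/2}$ is given by

$$r_1^2=1-\inf_{y\ne0}\frac{\|My\|^2\;y^TM^2y}{(y^TMy)\;(My)^TM(My)}. \tag{2}$$

A single step, however, can be much worse than any long run of steps.

**Example 1**

Let $M=\begin{bmatrix}1&-b\\ b&100\end{bmatrix}$ with $b\ge0$. Then $M^2$ is positive definite exactly when $b<1$. For $b=0.99$, the choice $y=(1,0)^T$ in (2) gives $r_1>0.9998$. Theorem 1 gives an asymptotic factor of at most $0.99$ for every matrix with $a=1$, $L=100$ and $b=0.99$, which corresponds to about one fiftieth as many iterations. For $1\le b\le9.9$, formula (2) gives no contraction, while Theorem 2 shows that every two steps multiply the error by at most $100/101$. □

## 3. THE RATE OF CONVERGENCE FOR AFFINE MAPS

In this section $f(x)=M(x-x^*)$ belongs to $\mathcal F(a,L,b)$.

### 3.1 The Exact Worst-Case Factor

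While the residuals are nonzero, let $u_k=g_k/\|g_k\|$ and $\sigma_k=m_k\|g_{k+1}\|/\|g_k\|$. Since $g_{k+1}=g_k-Mg_k/m_k$, we have

$$Mu_k=m_ku_k-\sigma_ku_{k+1},\qquad m_k=u_k^TSu_k. \tag{3}$$

We estimate the progress of the method in two ways, using the quadratics

$$A(m)=(L-m)(m-a)+b^2,\qquad B(m)=(m-a)^2+b^2.$$

The first estimate combines the comparison of $M$ with $M^T$ used by Faber, Liesen and Tichý [2022] with the variance bound of Bhatia and Davis [2000].

**Lemma 1**

If $k\ge1$ and $g_{k+1}\neq0$, then $\sigma_{k-1}\sigma_k\le A(m_k)$.

**Proof**

By (3), $\sigma_k=\|(M-m_kI)u_k\|$. Since $u_k^Tu_{k-1}=0$, we also have

$$\sigma_{k-1}=-u_k^T(M-m_kI)u_{k-1}\le\|(M^T-m_kI)u_k\|.$$

The parallelogram law gives

$$\sigma_{k-1}\sigma_k\le\tfrac12(\sigma_{k-1}^2+\sigma_k^2)\le\|(S-m_kI)u_k\|^2+\|Ku_k\|^2.$$

The first term on the right is at most $(L-m_k)(m_k-a)$, because $u_k^T(LI-S)(S-aI)u_k\ge0$. The second is at most $b^2$. □

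The second estimate exploits the fact that shifting $M$ by a multiple of the identity does not change the lines spanned by the residuals (see Simoncini [2003]). We use a complex shift.

**Lemma 2**

Suppose that $\lambda_{\min}(S)>a$, and let $N=M-(a-\mathrm ib)I$. If $g_k\ne0$, then

$$\|N^{-1}g_{k+1}\|^2\le\frac{B(m_k)}{m_k^2}\,\|N^{-1}g_k\|^2.$$

**Proof**

Let the superscript $H$ denote the conjugate transpose. Write $N=P+\mathrm iQ$, with Hermitian matrices $P=S-aI$ and $Q=bI-\mathrm iK$. Here $P$ is positive definite, so $N$ is invertible, and $Q$ is positive semidefinite. Put

$$\nu=m_k-a+\mathrm ib,\qquad d=g_k/\nu,\qquad y=N^{-1}g_k-d.$$

Then $Ny=(m_k/\nu)g_{k+1}$ and $|\nu|^2=B(m_k)$. It therefore suffices to prove that $\|y\|\le\|y+d\|$.

By (1), $d^HNy=0$, so $y^HN^Hd=0$. Hence

$$y^HNd=2y^HPd=2\mathrm i\,y^HQd.$$

We have $d^HPd=(m_k-a)\|d\|^2$ and $d^HQd=b\|d\|^2$. Apply the Cauchy–Schwarz inequality for $P$ and for $Q$, and average the two bounds:

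$$|y^HNd|^2\le2\|d\|^2\left[(m_k-a)\,y^HPy+b\,y^HQy\right]=2|\nu|^2\|d\|^2\zeta,$$

where $\zeta=\operatorname{Re}(y^HNy/\nu)\ge0$. Since $\nu d=N(y+d)$, it follows that

$$\|y+d\|^2-\|y\|^2=2\zeta+2\operatorname{Re}\frac{y^HNd}{\nu}+\|d\|^2\ge\left(\sqrt{2\zeta}-\|d\|\right)^2\ge0.\qquad\square$$

To combine the estimates, define

$$\rho=\frac{\sqrt{(L-a)^2+4b^2}}{L+a},\qquad R=R(a,L,b)=\max\{b/a,\ \rho\}.$$

**Lemma 3**

If $a<L$, then some $\alpha\in[0,1]$ satisfies $(1-\alpha)A(m)+\alpha B(m)\le R^2m^2$ for all $m\in[a,L]$.

**Proof**

Let $c=(L+a)/2$, $h=(L-a)/2$ and $t=m-c$. Then $\rho^2c^2=h^2+b^2$, and

$$A(m)=\rho^2c^2-t^2,\qquad B(m)=\rho^2c^2+2ht+t^2.$$

Suppose first that $b/a\le\rho$. Since $c^2-a^2=h(c+a)$, this says that $b^2(c+a)\le ha^2$. Consequently $(h^2+b^2)(c+a)\le hc^2$, that is, $\rho^2(c+a)\le h$. Take $\alpha=\rho^2c/h$. Then $0\le\alpha\le1$ and $2\alpha-\rho^2=\rho^2(c+a)/h\le1$, so

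$$(1-\alpha)A(m)+\alpha B(m)=\rho^2c^2+2\rho^2ct+(2\alpha-1)t^2\le\rho^2m^2.$$

Next suppose that $\rho<b/a<1$. Since $\rho\to1$ as $L\to\infty$, we can increase $L$ until $\rho=b/a$. This leaves $B$ unchanged and does not decrease $A$ on the original interval, so the first case applies.

Finally, if $b\ge a$, take $\alpha=1$. Then $B(m)\le(b/a)^2[(m-a)^2+a^2]\le(b/a)^2m^2$. □

**Theorem 1**

Let $0<a\le L$ and $b\ge0$.

(a) For every $r>R$ there is a constant $C$, depending only on $a,L,b$ and $r$, such that

$$\|e_k\|\le Cr^k\|e_0\|$$

for every affine map in $\mathcal F(a,L,b)$, every starting point and every $k$.

(b) For some affine map in $\mathcal F(a,L,b)$ on $R^4$ and some $x_0\ne x^*$, we have $\|e_k\|=R^k\|e_0\|$ for every $k\ge1$.

**Proof**

(a) By continuity, choose $a'\in(0,a)$ with $R(a',L,b)\le r$. We apply Lemmas 1–3 with $a'$ in place of $a$. Fix $k\ge1$ with $g_k\ne0$. Since $\sigma_j\le\|M\|\le L+b$ and $m_0\ge a$, Lemma 1 gives

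$$\frac{\|g_k\|^2}{\|g_0\|^2}=\frac{\sigma_0\sigma_{k-1}}{m_0^2}\prod_{j=1}^{k-1}\frac{\sigma_{j-1}\sigma_j}{m_j^2}\le C_1\prod_{j=1}^{k-1}\frac{A(m_j)}{m_j^2}.$$

Since $\|N\|\le L+2b$ and $\|N^{-1}\|\le1/(a-a')$, Lemma 2 gives

$$\frac{\|g_k\|^2}{\|g_0\|^2}\le C_2\prod_{j=1}^{k-1}\frac{B(m_j)}{m_j^2}.$$

Both constants depend only on $a,a',L$ and $b$. Take the geometric mean of these bounds with weights $1-\alpha$ and $\alpha$. The arithmetic–geometric mean inequality and Lemma 3 yield

$$\|g_k\|^2\le\max\{C_1,C_2\}\,r^{2k-2}\|g_0\|^2.$$

Part (a) follows because $a\|e_j\|\le\|g_j\|\le(L+b)\|e_j\|$.

(b) Let $M=\operatorname{diag}(aI+bJ,\ LI+bJ)$. If $e_0$ lies in the first block, then $m_k=a$, and each step multiplies that block by $-(b/a)J$.

If instead the two blocks of $g_0$ have equal norms, then $m_0=(L+a)/2$. Each block of $I-M/m_0$ is $\rho$ times a rotation, so the two norms remain equal, and every step multiplies the norm of the error by $\rho$. One of these two starting points attains $R$. □

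When $b=0$, the number $R$ is Kantorovich's factor. In general $R<1$ exactly when $b<a$, and $R=\rho$ when $(b/a)^2\le(L-a)/(L+3a)$.

### 3.2 A Two-Step Contraction

Since $x^TM^2x=\|Sx\|^2-\|Kx\|^2$, the matrix $M^2$ is positive definite exactly when $\|KS^{-1}\|<1$. This can happen even if $\|K\|\ge\lambda_{\min}(S)$. To treat these matrices too, we use the relative measure of asymmetry

$$\tau=\|S^{-1/2}KS^{-1/2}\|,$$

which also governs the method of Widlund [1978]. The matrix $S^{-1/2}KS^{-1/2}$ is normal and is similar to $KS^{-1}$, so $\tau\le\|KS^{-1}\|$. The condition of Hammond and Magnanti therefore implies $\tau<1$. The converse fails in Example 1, where $\tau=b/10$.

**Theorem 2**

Let $M$ be a real positive definite matrix, and let $\kappa=\lambda_{\max}(S)/\lambda_{\min}(S)$. For every starting point and every $k$,

$$\|e_{k+2}\|\le\max\left\{\tau^2,\ \frac{\kappa}{\kappa+1}\right\}\|e_k\|.$$

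**Proof**

Take $a$ and $L$ to be the extreme eigenvalues of $S$. Let $Z=S^{-1/2}KS^{-1/2}$, and put

$$\xi_j=S^{1/2}e_j,\qquad E_j=\|\xi_j\|^2=e_j^Tg_j,\qquad D_j=(1+\tau^2)E_j-\theta_j\|g_j\|^2.$$

By (1), $e_j^TMe_{j+1}=E_{j+1}$. Also $e_{j+1}^TMe_j=E_j-\theta_j\|g_j\|^2$. Subtracting these identities shows that

$$D_j=\tau^2\|\xi_j\|^2+\|\xi_{j+1}\|^2-2\xi_j^TZ\xi_{j+1}.$$

Because $Z$ is skew-symmetric and has norm $\tau$, expanding the squares gives

$$\|\xi_{j+1}+Z\xi_j\|^2\le D_j,\qquad\|\tau^2\xi_j-Z\xi_{j+1}\|^2\le\tau^2D_j.$$

In particular $D_j\ge0$.

Let $v=e_{k+2}+\tau^2e_k$. Then $S^{1/2}v=(\xi_{k+2}+Z\xi_{k+1})+(\tau^2\xi_k-Z\xi_{k+1})$, so

$$a\|v\|^2\le\left(\sqrt{D_{k+1}}+\tau\sqrt{D_k}\right)^2\le(1+\tau^2)(D_k+D_{k+1}). \tag{4}$$

On the other hand, $v=(1+\tau^2)e_k-\theta_kg_k-\theta_{k+1}g_{k+1}$. Hence $v^Tg_k=D_k$ and $v^Tg_{k+1}=D_{k+1}$, and

$$v^T(e_k-e_{k+2})=\theta_kD_k+\theta_{k+1}D_{k+1}\ge(D_k+D_{k+1})/L. \tag{5}$$

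By (4) and (5), $\|v\|^2\le(1+\tau^2)\kappa\,v^T(e_k-e_{k+2})$. This rearranges to

$$(e_{k+2}+\tau^2e_k)^T(e_{k+2}-se_k)\le0,\qquad s=1-\frac1{\kappa+(1+\tau^2)^{-1}}.$$

Thus $e_{k+2}$ lies in the ball having the segment from $-\tau^2e_k$ to $se_k$ as a diameter. Since $0<s\le\kappa/(\kappa+1)$, the result follows. □

### 3.3 Discussion of the Two-Step Bound

For $\tau<1$, Theorem 2 reduces the error by a factor $\varepsilon\in(0,1)$ within

$$2\left\lceil\max\left\{\kappa+1,\ \frac1{1-\tau^2}\right\}\ln\frac1\varepsilon\right\rceil$$

iterations. Conditioning and asymmetry enter through a maximum. For $M=\operatorname{diag}(I+\tau J,\,1,\,\kappa)$, the corollary to Theorem 1 of Hammond and Magnanti gives $r_1^2\le1-(1-\tau^2)/\kappa$, which leads to their product.

The same matrix shows that Theorem 2 is of the right order. Starting in the first block gives the two-step factor $\tau^2$ at every step. Starting with $g_0=(0,0,1,1)^T$ gives the two-step factor $(\kappa-1)^2/(\kappa+1)^2\ge1-4/(\kappa+1)$. Hence the constant in Theorem 2 is exact when $\tau^2\ge\kappa/(\kappa+1)$. Otherwise its distance from 1 is within a factor of four of the best possible.

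## 4. CONVERGENCE FOR NONLINEAR MAPS

Now let $f$ be any member of $\mathcal F(a,L,b)$. If $b<a$, then $\nabla f(x)^2$ is positive definite at every $x$. One might expect this to ensure global convergence, as it does for affine maps. We show that the correct condition is stronger by a logarithmic factor.

Put $\kappa=L/a$ and $\beta=b/a$, and define $\ell>0$ by

$$\ell\exp(\ell)=\kappa.$$

Then $\ell=\ln\kappa-\ln\ln\kappa+o(1)$ as $\kappa\to\infty$. Dividing $f$ by $a$ does not change the iterates, so in the proofs we take $a=1$.

### 4.1 Global Convergence

**Theorem 3**

Let $f\in\mathcal F(a,L,b)$, and suppose that

$$\eta:=1-\frac{\beta(\ell+91)}{\pi}>0.$$

Then, for every starting point and every $k$,

$$\|e_k\|^2\le2\kappa\exp\left(-\frac{\eta k}{6\kappa}\right)\|e_0\|^2.$$

We translate so that $x^*=0$. In place of an objective function we use the work of $f$ along a segment:

$$W(y,x)=\int_0^1f(y+t(x-y))^T(x-y)\,dt=-W(x,y),\qquad F(x)=W(0,x).$$

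The slope of the integrand lies between $\|x-y\|^2$ and $\kappa\|x-y\|^2$. Therefore

$$f(x)^T(x-y)\ge W(y,x)+\tfrac12\|x-y\|^2, \tag{6}$$

$$\tfrac12\|x\|^2\le F(x)\le\tfrac\kappa2\|x\|^2,\qquad F(x)\le f(x)^Tx-\tfrac12\|x\|^2\le\tfrac12\|f(x)\|^2. \tag{7}$$

Define

$$q_k=\|x_{k+1}-x_k\|^2,\qquad w_k=2W(x_{k+1},x_k).$$

Let $Q_{ij}$, $\Omega_{ij}$ and $\Theta_{ij}$ denote the sums of $q_k$, $w_k$ and $\theta_k$, respectively, over $i\le k<j$.

For a gradient map, work does not depend on the path, so $W(x_j,x_i)=\Omega_{ij}/2$. The main task is to bound the error in this identity. We first derive the theorem from Lemmas 4–6, which are proved afterwards.

**Proof of Theorem 3**

Note that $\beta<1/28$. Let $\Phi(x)=F(x)+\beta\|x\|^2$, so that $F\le\Phi\le\frac{15}{14}F$.

Since $1/\kappa\le\theta_k\le1$, we can divide the iterations into consecutive blocks $i\le k<j$ with $1\le\Theta_{ij}\le2$. Each block has $j-i\le2\kappa$. Fix a block, and put

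$$\Omega=\Omega_{ij},\qquad\delta=\sqrt{5\Omega},\qquad\mu=\min_{i\le k<j}\|x_k\|.$$

By Lemma 6, the points $x_i,\dots,x_j$ lie within distance $\delta$ of one another. Lemma 5(a) then gives

$$F(x_i)-F(x_j)\ge W(x_j,x_i)-\beta(\mu+\delta)\delta.$$

Since $g_k^Tx_k\ge\|x_k\|^2$ and, by Lemma 4, $q_k\le w_k$, we also have

$$\|x_i\|^2-\|x_j\|^2=\sum_{k=i}^{j-1}(2\theta_kg_k^Tx_k-q_k)\ge2\mu^2-\Omega.$$

Now $2\mu^2-\mu\delta\ge-\delta^2/8$. Combining these inequalities with Lemma 6, and using $53\pi/4<42$, we obtain

$$\Phi(x_i)-\Phi(x_j)\ge\left(\frac12-\frac{\beta(\ell+49)}{2\pi}-\frac{53\beta}8\right)\Omega\ge\frac{\eta\,\Omega}2. \tag{8}$$

We next bound $\Omega$ from below. For $i\le k\le j$, Lemma 6 gives $0\le W(x_k,x_i)\le\Omega$. Lemma 5(a) and (7) give

$$|F(x_k)+W(x_k,x_i)-F(x_i)|\le\beta\|x_k\|\|x_i\|\le\beta\,[F(x_k)+F(x_i)].$$

Since $\beta<1/28$ and $\frac{27}{29}\cdot\frac{14}{15}>\frac56$, it follows that

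$$\tfrac56\Phi(x_i)-\Omega\le F(x_k)\le\tfrac{29}{27}\Phi(x_i). \tag{9}$$

By Lemma 4, $w_k\ge2F(x_k)/\kappa$. Summing over the block yields

$$\Omega\ge\frac{2(j-i)}\kappa\left[\tfrac56\Phi(x_i)-\Omega\right].$$

Because $j-i\le2\kappa$, this implies $\Omega\ge(j-i)\Phi(x_i)/(3\kappa)$. By (8),

$$\Phi(x_j)\le\exp\left(-\frac{\eta(j-i)}{6\kappa}\right)\Phi(x_i).$$

Finally, let $k$ lie in the block that begins at $i$, so that $i\ge k-2\kappa$. Multiplying the estimates for the preceding blocks and using (7) and (9), we find

$$\|x_k\|^2\le2F(x_k)\le\tfrac{29}{27}\cdot\tfrac{15}{14}\exp(\tfrac13)\,\kappa\exp\left(-\frac{\eta k}{6\kappa}\right)\|x_0\|^2.$$

The numerical factor is less than 2. □

**Lemma 4**

For every $k$,

$$w_k\ge q_k,\qquad w_k\ge2F(x_k)/\kappa,\qquad(\ell+1)w_k\ge2q_k\ln m_k.$$

**Proof**

We may assume $g_k\neq0$. Write $d=x_k-x_{k+1}$, $q=q_k$ and $m=m_k$. The function $\psi(t)=f(x_{k+1}+td)^Td$ satisfies $\psi(0)=0$, $\psi(1)=mq$ and $q\le\psi'\le\kappa q$.

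Thus $\psi(t)$ and $\psi(t)-tq$ are both nonnegative, vanish at 0, and have slope at most $\kappa q$. Any such function with value $v$ at $t=1$ has integral at least $v^2/(2\kappa q)$. Hence

$$w_k\ge\frac{m^2q}\kappa=\frac{\|g_k\|^2}\kappa,\qquad w_k\ge q(1+z^2),\quad\text{where } z=\frac{m-1}{\sqrt\kappa}.$$

Together with (7), these prove the first two claims. For the third, $m=1+z\sqrt\kappa\le\exp(\ell/2)(1+z\sqrt\ell)$, so

$$2\ln m\le\ell+2z\sqrt\ell\le\ell+1+\ell z^2\le(\ell+1)(1+z^2).\qquad\square$$

The next lemma uses a formula of Douglas [1931]. If $\gamma$ is a Lipschitz map from the unit circle to $R^n$, parameterized by angle, and $U$ is its harmonic extension to the disk, with partial derivatives $U_1$ and $U_2$, then

$$\iint\left(\|U_1\|^2+\|U_2\|^2\right)=\frac1{2\pi}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\frac{\|\gamma(\varphi)-\gamma(\psi)\|^2}{4\sin^2((\varphi-\psi)/2)}\,d\varphi\,d\psi. \tag{10}$$

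**Lemma 5**

(a) For all points $x$ and $y$,

$$|F(y)+W(y,x)-F(x)|\le\beta\|y\|\min\{\|x\|,\|x-y\|\}.$$

(b) Let $y,z:[0,1]\to R^n$ be Lipschitz paths with $y(0)=z(0)$ and $y(1)=z(1)$. The line integrals of $f$ along these paths differ by at most $(\beta/\pi)[I(y)+I(z)+I(y,z)]$, where

$$I(y)=\iint_{0<s<u<1}\frac{\|y(u)-y(s)\|^2}{(u-s)^2}\,ds\,du,\qquad I(y,z)=\int_0^1\!\!\int_0^1\frac{\|y(s)-z(u)\|^2}{[s(1-u)+u(1-s)]^2}\,ds\,du.$$

**Proof**

Let $K(x)$ be the skew-symmetric part of $\nabla f(x)$. For a smooth map $U$ from a triangle or a closed disk to $R^n$, Green's theorem gives

$$\oint f(U)^TdU=\iint2\,U_2^TK(U)\,U_1. \tag{11}$$

(a) Take $U(s,t)=sy+tx$ on the standard triangle, whose area is $1/2$, and note that $x^TKy=(x-y)^TKy$.

(b) Let $\varphi(s)=2\arctan(s/(1-s))$, which extends to a diffeomorphism of $[0,1]$ onto $[0,\pi]$. Define a closed Lipschitz curve by $\gamma(\varphi(s))=y(s)$ and $\gamma(-\varphi(s))=z(s)$, and let $U$ be its harmonic extension.

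Apply (11) on concentric disks whose radii increase to 1. On their boundaries, $U$ converges uniformly to $\gamma$, and its angular derivative converges to $\gamma'$ in $L^2$. Since $2|U_2^TKU_1|\le\beta(\|U_1\|^2+\|U_2\|^2)$, the two line integrals differ by at most $\beta$ times (10).

Under the substitution $\varphi=\pm\varphi(s)$, $\psi=\pm\varphi(u)$, the kernel in (10) becomes $ds\,du/(u-s)^2$ when the signs agree, and $ds\,du/[s(1-u)+u(1-s)]^2$ when they differ. The double integral on the right of (10) therefore equals $2[I(y)+I(z)+I(y,z)]$. □

We apply this bound to the polygon through the iterates. Its squared displacements are controlled by sums of squared steps. This is the borderline case in the integration theory of Young [1936], where logarithmic losses are familiar. Formula (10) supplies the sharp coefficient of the logarithm.

**Lemma 6**

Suppose that $\beta(\ell+49)\le\pi$ and $\Theta_{ij}\le2$. Then

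$$\left|W(x_j,x_i)-\tfrac12\Omega_{ij}\right|\le\frac{\beta(\ell+49)}{2\pi}\,\Omega_{ij}. \tag{12}$$

Moreover, $\|x_r-x_k\|^2\le5\Omega_{ij}$ whenever $i\le k\le r\le j$.

**Proof**

We use induction on $j-i$. Write $\Omega=\Omega_{ij}$ and $\Theta=\Theta_{ij}$. If $\Omega=0$, and in particular if $j=i$, the points coincide and there is nothing to prove.

*Distances between iterates.* For $i\le k\le\nu<j$, the induction hypothesis gives $W(x_\nu,x_k)\le\Omega_{k\nu}$. By (6),

$$\|x_{\nu+1}-x_k\|^2-\|x_\nu-x_k\|^2=q_\nu-2\theta_\nu g_\nu^T(x_\nu-x_k)\le q_\nu+2\theta_\nu\Omega_{k\nu}.$$

Summing over $k\le\nu<r$ gives

$$\|x_r-x_k\|^2\le Q_{kr}+2\Theta_{kr}\Omega_{kr}\le5\Omega. \tag{13}$$

*Parameterization.* Choose $0=t_i<\dots<t_j=1$ with

$$h_k:=t_{k+1}-t_k=\frac12\left(\frac{w_k}\Omega+\frac{\theta_k}\Theta\right).$$

Then $q_k\le2\Omega h_k$ and $1/(4h_k)\le m_k$. The arithmetic–geometric mean inequality gives $\Theta_{kr}\Omega_{kr}\le\Theta\Omega(t_r-t_k)^2$. Thus (13) implies

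$$\|x_r-x_k\|^2\le Q_{kr}+4\Omega(t_r-t_k)^2\le6\Omega(t_r-t_k). \tag{14}$$

Let $y$ be the piecewise linear path with $y(t_k)=x_k$, and let $z(u)=(1-u)x_i+ux_j$. The line integrals of $f$ along $y$ and $z$ are $-\Omega/2$ and $-W(x_j,x_i)$. We estimate the three terms in Lemma 5(b).

*The terms involving the chord.* By (13), $I(z)=\frac12\|x_j-x_i\|^2\le\frac52\Omega$. By (14) and convexity,

$$\|y(s)-z(u)\|^2\le(1-u)\|y(s)-x_i\|^2+u\|y(s)-x_j\|^2\le6\Omega\,[s(1-u)+u(1-s)].$$

The integral of $1/[s(1-u)+u(1-s)]=2/[1-(2s-1)(2u-1)]$ over the unit square is $\pi^2/4$, as a geometric series shows. Hence $I(y,z)\le15\Omega$.

*The term $I(y)$.* Pairs $s<u$ in the same interval $[t_k,t_{k+1}]$ contribute $q_k/2$, for a total of at most $\Omega/2$.

For the remaining pairs, let $Q(t)$ be the piecewise linear function with $Q(t_k)=Q_{ik}$, and let $v(t)=(t-t_k)(t_{k+1}-t)$ on $[t_k,t_{k+1}]$. If $s<u$ lie in different intervals, then $y(u)-y(s)$ is a convex combination of four differences $x_r-x_k$ with $k\le r$. The weights are products of the interpolation weights at $s$ and $u$. Averaging the first bound in (14) with these weights gives

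$$\|y(u)-y(s)\|^2\le\int_s^uQ'(t)\,dt+4\Omega\left[(u-s)^2+v(s)+v(u)\right]. \tag{15}$$

Fix $t\in(t_k,t_{k+1})$. The integral of $(u-s)^{-2}$ over the pairs $0<s<t<u<1$ that do not both lie in this interval equals

$$\ln[t(1-t)]-\ln[v(t)/h_k].$$

The mean of $\ln[v(t)/h_k]$ over the interval is $\ln h_k-2$. The mean of the displayed expression is therefore at most $\ln(1/(4h_k))+2\le\ln m_k+2$. Since $Q'=q_k/h_k$ on the interval, Lemma 4 shows that the first term of (15) contributes at most

$$\sum_kq_k(\ln m_k+2)\le\left(\frac{\ell+1}2+2\right)\Omega.$$

For $s\in(t_k,t_{k+1})$, the integral of $(u-s)^{-2}$ over all $u$ outside that interval is at most $h_k/v(s)$. So the second term of (15) contributes at most

$$4\Omega\left[\tfrac12\left(1-\sum h_k^2\right)+\sum h_k^2\right]\le4\Omega.$$

Adding the estimates,

$$I(y)+I(z)+I(y,z)\le\left(\tfrac12+\tfrac{\ell+1}2+2+4+\tfrac52+15\right)\Omega=\tfrac12(\ell+49)\,\Omega.$$

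Lemma 5(b) now gives (12). □

### 4.2 Cycles with Small Asymmetry

We now show that the logarithm in Theorem 3, and its coefficient, cannot be improved. To realize a prescribed cycle we use a smoothed projection onto a polytope. Goujaud, Taylor and Dieuleveut [2023] used this device for planar cycles of the heavy-ball method. Our cycle has many frequencies, and its steps are nearly orthogonal to one another.

**Theorem 4**

Suppose that $\ell\ge13$ and $\beta\ge\pi/(\ell-9)$. Then there is an infinitely differentiable map $f\in\mathcal F(a,L,b)$, in a dimension less than $\sqrt\kappa$, for which the algorithm has a nonconstant periodic orbit. The map can be chosen so that $\nabla f(x)^2$ is positive definite for every $x$.

**Proof**

*The cycle.* Since $\ell\ge13$, there is an odd integer $p=2N+1$ with

$$\tfrac1{10}\exp(\ell/2)\le p\le\tfrac18\exp(\ell/2).$$

Identify $R^{2N}$ with $\mathbb C^N$, keeping the notation $x^Ty$ for the real inner product. For $1\le j\le N$, define $t_j$, $\gamma_j$ and $c_j>0$ by

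$$t_j=\frac{2\pi j}p,\qquad\gamma_j=\frac{p-2+2\cos t_j}{p-3},\qquad c_j^2=\frac{\gamma_j}{2p\sin^2(t_j/2)}.$$

For every integer $k$, let $x_k=(c_j\exp(\mathrm ikt_j))_{j=1}^N$ and $d_k=x_k-x_{k+1}$. Summing over the $p$th roots of unity gives

$$d_k^Td_{k+r}=\frac2p\sum_{j=1}^N\gamma_j\cos rt_j=\begin{cases}1,&r\equiv0\pmod p,\\0,&r\equiv\pm1\pmod p,\\-1/(p-3),&\text{otherwise.}\end{cases} \tag{16}$$

For $1\le r\le p-1$ we have $x_{-r}-x_0=d_{-1}+\dots+d_{-r}$. Hence (16) implies

$$\|x_0-x_{-r}\|^2\le r,\qquad d_0^T(x_0-x_{-r})\ge\frac{r-1}p, \tag{17}$$

with equality in both when $r=1$. The points of one period sum to zero, so $\|x_0\|\le\sqrt p$.

*The skew-symmetric part.* Let $A_r=\sum_jc_j^2\sin rt_j$. Since $0<t_j<\pi$, we have $|\sin rt_j|\le r\sin t_j$, and so $|A_r|\le rA_1$.

Both $\gamma_j$ and $\cot(t_j/2)$ decrease with $j$, and by (16) the mean of the $\gamma_j$ exceeds 1. Chebyshev's sum inequality gives

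$$A_1=\frac1p\sum_{j=1}^N\gamma_j\cot\frac{\pi j}p\ge\frac1p\sum_{j=1}^N\cot\frac{\pi j}p\ge\frac1\pi\int_{\pi/p}^{\pi/2}\cot t\,dt\ge\frac1\pi\ln\frac p\pi\ge\frac{\ell-7}{2\pi}.$$

Define $\beta_0$ by $\beta_0A_1=\frac12+\frac1\ell$. Then

$$\beta_0\le\frac{\pi(1+2/\ell)}{\ell-7}\le\frac\pi{\ell-9}<1.$$

Let $K$ be multiplication by $-\mathrm i\beta_0$. As a real linear map it is skew-symmetric, has norm $\beta_0$, and satisfies $(Kx_0)^Tx_{-r}=\beta_0A_r$.

*The symmetric part.* Put $v_k=4p\,d_k-x_k-Kx_k$, so that $\|v_k\|\le4p+2\sqrt p\le5p$. Inner products among these vectors are unchanged when all indices are shifted together. For $1\le r\le p-1$, therefore,

$$x_0^T(v_0-v_r)=v_0^T(x_0-x_{-r})=4p\,d_0^T(x_0-x_{-r})-\tfrac12\|x_0-x_{-r}\|^2+\beta_0A_r.$$

For $r=1$ this equals $1/\ell$. For $r\ge2$, by (17) and $\beta_0A_1\le1$, it is at least $4(r-1)-\frac32r\ge1$.

Let $\Lambda=\kappa-1$. Since $\Lambda/\ell=\exp(\ell)-1/\ell>50p^2$, we obtain

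$$(\Lambda x_k-v_k)^T(v_k-v_{k+r})\ge\Lambda/\ell-50p^2>0\qquad(1\le r\le p-1). \tag{18}$$

Let $P$ be the convex hull of the $v_k$, and let $G(x)$ be the Euclidean projection of $\Lambda x$ onto $P$. The strict inequalities (18) show that $G=v_k$ on a neighborhood of $x_k$. Moreover, $G$ is $\Lambda$-Lipschitz, and it is the gradient of the convex function

$$x\mapsto\max_{v\in P}\left\{x^Tv-\frac{\|v\|^2}{2\Lambda}\right\}.$$

Convolve $G$ with a smooth probability density supported in a sufficiently small ball about 0. The resulting map $\tilde G$ is smooth and satisfies $\tilde G(x_k)=v_k$. Its Jacobians are symmetric, with eigenvalues in $[0,\Lambda]$.

*The map.* Define

$$f(x)=x+Kx+\tilde G(x).$$

Then $f\in\mathcal F(1,\kappa,\beta_0)\subseteq\mathcal F(1,\kappa,\beta)$. Since $\beta_0<1$, the square of every Jacobian is positive definite.

Finally, $f(x_k)=4p\,d_k$. Thus $x_{k+1}=x_k-f(x_k)/(4p)$, and $f(x_{k+1})^Tf(x_k)=0$ by (16). The steplength in Step 2 is unique, so the algorithm started at $x_0$ generates the periodic sequence $\{x_k\}$. □

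**Corollary**

Let $\beta^*(\kappa)$ be the supremum of the numbers $\beta$ for which the algorithm converges for every map in $\mathcal F(1,\kappa,\beta)$, in every dimension and from every starting point. If $\ell\ge13$, then

$$\frac\pi{\ell+91}\le\beta^*(\kappa)\le\frac\pi{\ell-9}.$$

Consequently, as $\kappa\to\infty$,

$$\beta^*(\kappa)=\frac{\pi}{\ln\kappa-\ln\ln\kappa+O(1)}.$$

**Proof**

The two inequalities follow from Theorems 3 and 4. □

## 5. CONCLUSION

Under the same bounds on the Jacobian, asymmetry affects affine and nonlinear problems differently. For affine maps, convergence is guaranteed whenever $b/a<1$, however large the condition number, and Theorem 1 gives the exact worst-case factor. For nonlinear maps, no fixed positive bound on $b/a$ guarantees global convergence for all condition numbers and dimensions. The tolerance nevertheless shrinks only like $\pi/\ln\kappa$.

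Three questions remain open:

1. Theorem 2 does not determine the exact factor in terms of $\tau$ and $\kappa$ when $\tau^2<\kappa/(\kappa+1)$.
2. The additive constants $-9$ and $91$ in the corollary have not been optimized, so the two bounds are far apart for moderate $\kappa$.
3. The dimension in Theorem 4 grows with $\kappa$, and we have not determined the threshold in a fixed dimension.
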